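# Worst-Case Loss of Control Laws Obtained by Piecewise-Constant Discretization in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—When dynamic programming is carried out on a grid, the known bound on the loss of the resulting control law exceeds the bound on the error in the optimal value by a factor of the horizon $N$. We determine how much of this factor a good grid can remove. The state space is the unit ball of a norm on $R^s$, the control and disturbance sets are finite, the dynamics are nonexpansive, and the rewards are bounded and Lipschitz. The grids have at most $n$ Borel cells, may vary with the stage, and are chosen before the problem. For state-independent disturbance probabilities and $n$ above a polynomial in $N$, the smallest worst-case loss has order $N^{2+m/s}n^{-1/s}$, where $s-m$ is the number of intervals that split off the unit ball as Cartesian factors. Thus the whole factor can be removed if and only if the ball is a parallelotope, and none of it can be removed for the Euclidean norm with $s\ge2$. We also treat Lipschitz state-dependent probabilities and, for large $n$, discounted problems.**

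## I. Introduction

A discretized dynamic programming algorithm produces an estimate of the optimal value and a control law. It is the control law that is put to use, and the guarantee available for it is the weaker of the two. Bertsekas [1] proved that both the value error and the loss of the control law are at most proportional to the radius $d$ of the cells. If one follows his constants for a deterministic nonexpansive system over $N$ stages, one finds order $N^2d$ for the first and $N^3d$ for the second. The gap persists in later work. For discount factor $c$ and Lipschitz constant $L<1/c$, Kara, Saldi, and Yüksel [6] obtain the orders $d/[(1-c)(1-cL)]$ and $d/[(1-c)^2(1-cL)]$.

The procedure of [1] leaves the cells and their representative points entirely free, and one may hope to close the gap by choosing them well. We show that for nonexpansive systems this depends on the norm. For the maximum norm, and so for scalar systems, a uniform grid closes the gap. For the Euclidean norm in two or more dimensions, no choice of a large number $n$ of cells improves on the order $N^3n^{-1/s}$. We find the exact finite horizon order for every norm. The results are unchanged if the control is recomputed at the true state by one step of look-ahead. They concern piecewise-constant approximation on grids chosen before the problem, and do not cover interpolation or averaging over cells.

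The closest earlier lower bounds are those of Tsitsiklis and Van Roy [11] and Van Roy [12]. They show that an extra factor $1/(1-c)$ can occur under state aggregation. We borrow their device of a controller that pays repeatedly for a gain it never receives. In their examples, however, the aggregation is chosen together with the problem, and the dynamics are under no Lipschitz restriction.

Other lower bounds address different quantities. Chow and Tsitsiklis [4] and Belomestny [3] count the queries needed to estimate optimal values. Saldi, Yüksel, and Linder [10] show that the dependence of quantization bounds on $n$ has the right order. Delimpaltadakis and Gleizer [5] bound the trajectory distortion of every partition for uncontrolled systems. None of these results separates the loss of the control law from the value error.

Our main tool is a geometric fact: unless the unit ball is a prism, every sufficiently accurate rounding map with $n$ values lengthens every small distance, somewhere, by an amount at least of order $n^{-1/s}$. This is related in spirit to the theorem of Beckman and Quarles [2] on maps that preserve one distance, which also fails on the line. The proof recovers a vector field from its longitudinal increments, an idea familiar from nonlocal Korn inequalities [8].

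## II. Grids and Control Laws—Finite Horizon Problems

Let $\|\cdot\|$ be a norm on $R^s$, let $B(x,\rho)$ denote its closed balls, and let $S=B(0,1)$. Volume is normalized so that $S$ has volume one. The letters $\kappa,C,C_0,C_1,\ldots$ denote positive constants that depend only on the norm, and $C$ may change from line to line. We write $a\asymp b$ for $b/C\le a\le Cb$.

The system is $x_{k+1}=f_k(x_k,u_k,w_k)$, where $w_k=w$ with probability $p_k^w(x_k,u_k)$. The maximal expected reward is given by $J_N=g_N$ and

$$J_k(x)=\max_u\sum_w p_k^w(x,u)\{g_k(x,u,w)+J_{k+1}[f_k(x,u,w)]\},\qquad k=0,\ldots,N-1. \tag{1}$$

We use a normalized form of the first set of assumptions in [1].

### Assumptions A

*Assumption A.1:* The control and disturbance sets are finite. Each $f_k(\cdot,u,w)$ maps $S$ into $S$ with Lipschitz constant $L$. Until Section IV we take $L=1$.

*Assumption A.2:* The functions $g_k(\cdot,u,w)$ and $g_N$ have Lipschitz constant one and absolute value at most one.

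*Assumption A.3:* For a given $P\in[0,1]$,

$$\sum_w|p_k^w(x,u)-p_k^w(x',u)|\le P\|x-x'\|.$$

The case $P=0$ is that of state-independent probabilities. We put $M=1+P(N+1)$.

### The Discretization and Its Loss

An *$n$-point grid* is a Borel map $q:S\to S$ with at most $n$ values and with $q\circ q=q$. Its values are the grid points, their inverse images are the cells, and $\sup_x\|q(x)-x\|$ is its *radius*. Throughout,

$$h=n^{-1/s}.$$

By comparison of volumes, every $n$-point grid has radius at least $h$, and some have radius at most $3h$.

Given grids $q_0,\ldots,q_N$, the algorithm of [1] sets $\hat J_N=g_N\circ q_N$ and

$$\hat Q_k(x,u)=\sum_w p_k^w(x,u)\{g_k(x,u,w)+\hat J_{k+1}[f_k(x,u,w)]\}, \tag{2}$$

$$\hat J_k(x)=\max_u\hat Q_k(q_k(x),u). \tag{3}$$

The *piecewise-constant law* of [1] applies at $x$ a maximizer of $\hat Q_k(q_k(x),\cdot)$. The *look-ahead law* applies a maximizer of $\hat Q_k(x,\cdot)$. Fix either kind of law, and let $\tilde J_0(x)$ be its expected reward in the original system. We study

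$$\Delta_N(n)=\inf_{q_0,\ldots,q_N}\ \sup\,[J_0(x)-\tilde J_0(x)]. \tag{4}$$

The infimum is over $n$-point grids. The supremum is over $x\in S$ and all problems satisfying Assumptions A. The rule for breaking ties will not matter.

Backward induction in (1) shows that each $J_k$ has Lipschitz constant at most $(N+1)M$. The argument of [1] then gives, for grids of radius at most $d$ and any norm,

$$|J_0-\hat J_0|\le(N+1)^2Md. \tag{5}$$

### The Effect of Rounding on Distances

Let $m$ be the smallest integer such that, in suitable linear coordinates $x=(y,z)\in R^m\times R^{s-m}$,

$$\|x\|=\max\{|y|,|z_1|,\ldots,|z_{s-m}|\} \tag{6}$$

for some norm $|\cdot|$ on $R^m$. Put

$$\gamma=m/s.$$

We have $\gamma=0$ exactly when $S$ is a parallelotope. We have $\gamma=1$ for the $\ell_p$ norms with $1<p<\infty$ and $s\ge2$, and for the $\ell_1$ norm with $s\ge3$. A circular cylinder in $R^3$ has $\gamma=2/3$.

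Two examples show why the norm matters. Round each coordinate up to an integer. Points within distance one in the maximum norm then remain within distance one. Now take the Euclidean plane and the reflection that exchanges the first axis with the diagonal. Reflection followed by rounding fixes the origin. Applied twice, it takes $(j,0)$ to $(\lceil\sqrt2\lceil j/\sqrt2\rceil\rceil,0)$, which is farther out for every integer $j\ge1$. So neighboring grid points separate at a constant speed.

The next proposition shows that some separation is unavoidable whenever $m>0$.

*Proposition 1:* There are constants $\kappa\le1$ and $C_0$ with the following property. Let $q$ be a Borel map from a ball $B$ of radius $\rho$ into $R^s$, with at most $\nu$ values and with $\|q(x)-x\|\le d$. Let $r>0$, suppose that

$$\epsilon=C_0(r+d)/\rho\le1/2,$$

and define

$$\omega=\max\{\|q(x)-q(x')\| : x,x'\in B,\ \|x-x'\|\le r\},\qquad \eta=\kappa\rho\nu^{-1/s}.$$

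Then $\omega\ge\eta$. If $m>0$, then also

$$\omega^{1/\gamma}\ge[(1-\epsilon)r]^{1/\gamma}+\eta^{1/\gamma}. \tag{7}$$

*Proof:* By scaling and translation we may take $r=1$ and $B=B(0,\rho)$. Put $\delta=\omega-1+\epsilon$. It suffices to show that $\delta>0$ and

$$\nu\,\delta^m\omega^{s-m}\ge(\kappa\rho)^s. \tag{8}$$

Indeed, $\delta\le\omega$ then gives $\omega\ge\eta$. For $m>0$, (8) reads $\delta\omega^{1/\gamma-1}\ge\eta^{1/\gamma}$. Since $\omega>1-\epsilon$, (7) follows from

$$\omega^{1/\gamma}=(1-\epsilon)\omega^{1/\gamma-1}+\delta\omega^{1/\gamma-1}.$$

We take $C_0\ge2\cdot4^{s+1}$. It will be increased once, in Step 4, and no other constant depends on it.

*Step 1: Longitudinal increments are small on average.* Let $\chi:R^s\to[0,1]$ equal one on $B(0,\rho/4)$, vanish outside $B(0,\rho/2)$, and have Lipschitz constant $4/\rho$. Put $e(x)=\chi(x)[q(x)-x]$ on $B$, and $e=0$ elsewhere. For $\|v\|\le1$ and $\|x\|\le\rho/2+1$,

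$$\big\|e(x+v)-e(x)-\chi(x)[q(x+v)-q(x)-v]\big\|\le4d/\rho. \tag{9}$$

For all other $x$ we have $e(x+v)=e(x)=0$.

Let $\|v\|=1$, and let $\lambda$ be a linear functional of dual norm one with $\lambda v=1$. The function $\lambda[e(x+v)-e(x)]$ has integral zero and vanishes outside $B$. On $B$ it is at most $(\omega-1)\chi(x)+4d/\rho$. Since $\int\chi\ge(\rho/4)^s$, integration gives

$$\omega-1\ge-4^{s+1}d/\rho\ge-\epsilon/2.$$

Hence $\omega\ge3/4$, $\delta\ge\epsilon/2>0$, and $4d/\rho\le\delta$. The function is therefore at most $2\delta$ on $B$. Its positive and negative parts have equal integrals, so

$$\int\big|\lambda[e(x+v)-e(x)]\big|\,dx\le4\delta\rho^s. \tag{10}$$

*Step 2: A coarse covering.* Let $\varphi$ be a smooth probability density supported in $S$. It will depend only on the norm; for $m>0$ it is specified in Step 3. Put $\bar e=\varphi*e$. By (9), $\|e(x+v)-e(x)\|\le\omega+2\le5\omega$ whenever $\|v\|\le1$. Since $\int\nabla\varphi=0$, we obtain

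$$\|\bar e\|\le d,\qquad\|\bar e-e\|\le5\omega,\qquad\operatorname{Lip}(\bar e)\le C\omega. \tag{11}$$

By Brouwer's theorem, every $\zeta\in B(0,\rho/8)$ equals $x+\bar e(x)$ for some $x\in B(\zeta,d)$. This $x$ lies in $B(0,\rho/4)$, where $q(x)=x+e(x)$. So $\zeta$ is within $5\omega$ of a value of $q$, and

$$\nu(5\omega)^s\ge(\rho/8)^s.$$

This proves (8) if $m=0$. It also proves (8) if $\omega\ge2$, because then $\delta\ge\omega/2$. From now on let $m>0$ and $\omega<2$.

*Step 3: Approximation by a Lipschitz function.* Write $e=(e_1,e_2)$ and $\bar e=(\bar e_1,\bar e_2)$ in the coordinates (6). We construct a function $\tilde e_1$ with

$$|\tilde e_1|\le Cd,\qquad\operatorname{Lip}(\tilde e_1)\le C,\qquad\int|\tilde e_1-e_1|\le C\delta\rho^s. \tag{12}$$

The norm $|\cdot|$ is differentiable almost everywhere, and its derivative is continuous on the set where it exists [9, Theorem 25.5]. Let $\mathcal N$ be the set of these derivatives. They have dual norm one, $\mathcal N=-\mathcal N$, and $|y|=\sup_{\lambda\in\mathcal N}\lambda y$.

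For every $\lambda\in\mathcal N$, the set $\mathcal N\setminus\{\pm\lambda\}$ spans the dual of $R^m$. Otherwise its elements would annihilate some $v\ne0$. Then $|y|$ would be the maximum of $|\lambda y|$ and a norm of the class of $y$ modulo $v$, contrary to the minimality of $m$.

Choose a basis from $\mathcal N$, and for each of its members $\lambda$ choose another basis that avoids $\pm\lambda$. Take the union and discard repetitions up to sign. This gives finitely many functionals $\lambda_j$, no two proportional, which still span when any one is deleted. Let $\lambda_j$ be the derivative at $y_j$.

Let $Y_j$ be uniform on a small ball about $y_j$, and let $Z_j$ be uniform on $[-1,1]^{s-m}$, all independently. Let $\Lambda_j$ be the derivative at $Y_j$, and put

$$\xi_j=(Y_j/|Y_j|,Z_j),\qquad\bar\lambda_j=E\{\Lambda_j\}.$$

If the balls are small enough, the $\bar\lambda_j$ keep the spanning property, and $\Lambda_j,\Lambda_l$ are never proportional for $j\ne l$.

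For $j\ne l$, the sum $\xi_j+\xi_l$ is a Lipschitz function of $(Y_j,Z_j,Y_l,Z_l)$. Almost everywhere its differential has range

$$(\ker\Lambda_j+\ker\Lambda_l)\times R^{s-m}=R^s.$$

By the coarea formula, $\xi_j+\xi_l$ has a density.

Choose vectors $\beta_{jl}\in R^m$ such that $\sum_{l\ne j}\beta_{jl}\bar\lambda_l$ is the identity for each $j$. For functions $\psi:R^s\to R^m$ define

$$(\mathcal A_j\psi)(x)=E\{\Lambda_j\psi(x+\xi_j)\},\qquad\mathcal B_j=\sum_{l\ne j}\beta_{jl}\mathcal A_l,\qquad\mathcal K=\sum_{j\ne1}\beta_{1j}\mathcal A_j\mathcal B_j.$$

Apply (10) with $v=\xi_j$ and the functional $(y,z)\mapsto\Lambda_jy$, and take expectations. This gives $\int|\bar\lambda_je_1-\mathcal A_je_1|\le4\delta\rho^s$. Hence $\int|e_1-\mathcal B_je_1|\le C\delta\rho^s$ for every $j$. The identity

$$e_1-\mathcal Ke_1=(e_1-\mathcal B_1e_1)+\sum_{j\ne1}\beta_{1j}\mathcal A_j(e_1-\mathcal B_je_1)$$

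now yields

$$\int|e_1-\mathcal Ke_1|\le C\delta\rho^s. \tag{13}$$

Each term of $(\mathcal K\psi)(x)$ is the expectation of a bounded matrix times $\psi(x+\xi_j+\xi_l)$, with $j\ne l$. Thus $\mathcal K$ is convolution with an integrable matrix function that depends only on the norm. Choose $\varphi$ so concentrated that the kernel of

$$\mathcal D\psi=\mathcal K\psi-\mathcal K(\varphi*\psi)$$

has $L^1$ norm at most $1/2$. Set

$$\tilde e_1=\sum_{i\ge0}\mathcal D^i\mathcal K\bar e_1.$$

This is the convolution of $\bar e_1$ with a fixed integrable kernel, so the first two bounds in (12) follow from (11). The third follows from (13), since $(I-\mathcal D)(e_1-\tilde e_1)=e_1-\mathcal Ke_1$.

*Step 4: A fine covering.* The map $F(x)=x+(\tilde e_1(x),\bar e_2(x))$ has Lipschitz constant at most $C$ and moves points by at most $Cd$. Increase $C_0$ so that this displacement is at most $\rho/8$. By Brouwer's theorem again, $F[B(0,\rho/4)]$ contains $B(0,\rho/8)$.

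By (12), the set where $|\tilde e_1-e_1|>t\delta$ has volume at most $C\rho^s/t$. Fix a constant $t$ so large that the image of this set under $F$ has outer measure at most $\frac12(\rho/8)^s$. Every point of $B(0,\rho/8)$ outside that image differs from a value of $q$ by at most $t\delta$ in $y$ and by at most $5\omega$ in $z$. Therefore

$$\nu(t\delta)^m(5\omega)^{s-m}\ge\tfrac12(\rho/8)^s,$$

which proves (8). Q.E.D.

We record the form in which the proposition will be iterated. Put $r_t=\eta(t/2)^\gamma$ for $t\ge1$. Then

$$r=r_t\ \text{ and }\ \epsilon\le1/(2st)\quad\text{imply}\quad\omega\ge r_{t+1}. \tag{14}$$

For $m=0$ this is the bound $\omega\ge\eta$. For $m>0$ it follows from (7) and $(1-\epsilon)^{1/\gamma}\ge1-s\epsilon$.

## III. The Exact Order of the Loss

We can now prove the main result.

*Proposition 2:* Let Assumptions A hold with $L=1$. There is a constant $C_1$ such that, for either kind of control law, all $N\ge1$, all $P\in[0,1]$, and all $n\ge(C_1N^5)^s$,

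$$\Delta_N(n)\asymp(1+PN)\,N^{2+m/s}\,n^{-1/s}. \tag{15}$$

The lower bound needs only two controls and two disturbance values. For $P=0$ it needs only deterministic problems with two controls.

*Proof of the upper bound:* Put $\delta=3hN^{\gamma-1}$ and $H_k=2(N+k)\delta$. We may assume $N\delta\le1$. Let $q_k$ round $y$ to a nearest point of a $\delta$-net of the unit ball of $|\cdot|$ with at most $(3/\delta)^m$ points. Let it round each $z_i$ to

$$-1+H_k\lfloor(z_i+1)/H_k\rfloor.$$

The number of grid points is at most $(3/\delta)^m(2/(N\delta))^{s-m}\le n$, and the radius is at most $H_k$. Moreover,

$$\|x-x'\|\le H_k\quad\text{implies}\quad\|q_k(x)-q_k(x')\|\le H_k+2\delta=H_{k+1}, \tag{16}$$

because the rounded $z$ coordinates differ by at most one mesh length.

Put $\hat Q_N=g_N$ and $H=H_{N+1}$, so that $H\le18N^\gamma h$. We claim that

$$|\hat Q_k(x,u)-\hat Q_k(x',u)|\le(N+1-k)MH\qquad\text{if }\|x-x'\|\le H_{k+1}. \tag{17}$$

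This is clear for $k=N$. For $k<N$, the braces in (2) are bounded by $N+1$, so the changes in the probabilities and in $g_k$ contribute at most $MH$. For each $w$ the two successors are within $H_{k+1}$ of each other. By (16), their images under $q_{k+1}$ are within $H_{k+2}$. The claim now follows from (3) by induction.

Take $x'=q_k(x)$ in (17), and put $b=(N+1)MH$. For either law $\mu_k$ we obtain

$$\max_u\hat Q_k(x,u)\le\hat J_k(x)+b,\qquad\hat Q_k(x,\mu_k(x))\ge\hat J_k(x)-b. \tag{18}$$

Backward induction gives $J_0\le\hat J_0+(N+1)b$ and $\tilde J_0\ge\hat J_0-(N+1)b$. The loss is thus at most $36(N+1)^2MN^\gamma h$.

*Proof of the lower bound:* Fix any $n$-point grids, and let $d$ be the largest radius among $q_1,\ldots,q_N$. The controls are $0$ and $1$. Unspecified rewards are zero and unspecified maps are constant.

*Step 1: Coarse grids.* Let $1\le k\le N$, $x\in S$, and $D=\|x-q_k(x)\|>0$. At stage $k-1$, let control $0$ lead to $q_k(x)$. Let control $1$ lead to $x$ and earn $D/4$. Let the reward at stage $k$ be $-\frac12\|\cdot-q_k(x)\|$.

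Both successors lie in one cell, so both laws choose control $1$ and lose $D/4$. The worst-case loss is therefore at least $d/4\ge h/4$. This suffices if $N<4$ or $d>2N^4h$, and we exclude these cases.

*Step 2: Two trajectories that separate.* Put $T=\lfloor N/4\rfloor$, $\eta=\kappa h/2$, and $r_t=\eta(t/2)^\gamma$ for $1\le t\le3T$. Let $r_0\in(0,r_1]$ be as small as we please. If $C_1$ is large enough, then

$$2C_0(r_{3T}+d)\le\frac1{2sN},\qquad N(r_{3T}+4d)\le\frac14,\qquad N^2r_{3T}\le1. \tag{19}$$

For $k=T+t$ with $1\le t\le3T$, apply Proposition 1 and (14) to $q_k$ on $B(0,1/2)$. We obtain points $x_k^\pm\in B(0,1/2)$, with grid points $a_k^\pm=q_k(x_k^\pm)$, such that

$$\|x_k^+-x_k^-\|\le r_{t-1},\qquad\|a_k^+-a_k^-\|\ge r_t. \tag{20}$$

Let $v_k$ be the unit vector from $x_k^-$ toward $x_k^+$. For $T<k<4T$ put

$$\sigma_k=\|a_k^+-a_k^-\|-\|x_{k+1}^+-x_{k+1}^-\|,$$

so that $0\le\sigma_k\le r_{3T}+2d$. At these stages define, for both controls,

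$$f_k(x,u,0)=x_{k+1}^-+\min\{\tfrac12,(\|x-a_k^-\|-\sigma_k)_+\}\,v_{k+1},$$

$$f_k(x,u,1)=x_{k+1}^-+\tfrac12v_{k+1},\qquad p_k^1(x,u)=\tfrac P2\|x-a_k^-\|.$$

For $T<k\le4T$ let the reward be $\frac12\|x-a_k^-\|$. Assumptions A hold, and $f_k(a_k^\pm,u,0)=x_{k+1}^\pm$.

Started at $a_{T+1}^-$, the discretized system follows the points $a_k^-$ and earns nothing. Thus $\hat J_{T+1}(x_{T+1}^-)=0$.

Started at $a_{T+1}^+$, it follows the points $a_k^+$ until $w=1$ first occurs. Its distance from $a_k^-$ is at least $\frac12-i(r_{3T}+4d)$ at the $i$th stage after that event, and so remains at least $1/4$ by (19). The event occurs before stage $3T$ with probability at least

$$1-(1-Pr_T/2)^T\ge PTr_T/4.$$

Summing the rewards of stages $3T+1,\ldots,4T$ gives

$$V:=\hat J_{T+1}(x_{T+1}^+)\ge V_0:=\tfrac12Tr_T\max\{1,PT/16\}. \tag{21}$$

By (19), $V_0\le1$.

*Step 3: Repeated payment.* Fix $k$ with $1\le k\le T$, and remove the grid points from the cells of $q_k$. The closures of the remaining sets cover $S$. At least two are nonempty, because $d<1$. Since $S$ is connected, two of the closures meet.

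Hence there are arbitrarily close points $x_k^\pm$ that lie in different cells and are not grid points. Together with $a_k^\pm=q_k(x_k^\pm)$ they form four distinct points. Choose them for $k=1,\ldots,T$ in turn, and then choose $r_0$, so that $\|x_{k+1}^+-x_{k+1}^-\|$ is at most the least distance among the four points of stage $k$.

For $1\le k\le T$ prescribe the following deterministic transitions.

| State | Control $0$ | Control $1$ |
|---|---|---|
| $a_k^+$ | $x_{k+1}^+$ | $x_{k+1}^+$ |
| $a_k^-$ and $x_k^+$ | $x_{k+1}^-$ | $x_{k+1}^+$ |
| $x_k^-$ | $x_{k+1}^-$ | $x_{k+1}^-$ |

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [7]. After truncation, each column therefore extends to a nonexpansive map of $S$ into the segment joining $x_{k+1}^-$ and $x_{k+1}^+$.

Let control $0$ be free and let control $1$ cost $\pi_k$, where

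$$V_0/2\le\pi_1<\cdots<\pi_T<V_0.$$

Backward induction gives $\hat J_k(x_k^+)=V$ and $\hat J_k(x_k^-)=V-\pi_k$. It also shows that control $1$ is the only maximizer of $\hat Q_k$ at $a_k^-$ and at $x_k^+$.

For the piecewise-constant law, let stage $0$ lead to $x_1^-$. The state then follows the points $x_k^-$, and every price is paid. For the look-ahead law, let stage $0$ lead to $x_1^+$. The state then follows the points $x_k^+$, and again every price is paid.

In both cases, control $0$ would have reached $x_{T+1}^-$ at no cost. The Lipschitz bound on $J_{T+1}$ now gives

$$J_0-\tilde J_0\ge TV_0/2-(N+1)Mr_0.$$

Since $r_0$ is arbitrarily small, (21) yields the lower bound in (15). Q.E.D.

When $m=0$, the term $2\delta$ in (16) is absent, so one uniform grid may be used at every stage.

For deterministic problems, the extra factor $N^\gamma$ comes from feeding back the state. Under a fixed control sequence, the true and discretized trajectories differ by at most $(k+1)d$ at stage $k$ if all grids have radius at most $d$. The optimal sequence of the discretized problem, applied in open loop, therefore loses at most $(N+1)(N+2)d$ in every norm.

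## IV. Discounted Problems over an Infinite Horizon

We now take stationary data satisfying Assumptions A with $P=0$, a discount factor $c$, and a single grid $q$. The discretized equations are

$$\hat Q(x,u)=\sum_wp^w(u)\{g(x,u,w)+c\hat J[f(x,u,w)]\},\qquad\hat J(x)=\max_u\hat Q(q(x),u). \tag{22}$$

They have a unique bounded solution. Define the two stationary laws as before. Let $J$ and $\tilde J$ be the optimal and achieved discounted rewards, and define $\Delta_\infty(n)$ as in (4).

*Proposition 3:* Let $P=0$, $1/2\le c<1$, and $0<L<1/c$. There is an $n_0$, depending on $c$, $L$, and the norm, such that the following hold for $n\ge n_0$ and either kind of law.

a) If $m=s$, and in particular for the Euclidean norm with $s\ge2$, then

$$\Delta_\infty(n)\asymp\frac{n^{-1/s}}{(1-c)^2(1-cL)}.$$

b) If $m=0$ and $L\le1$, then

$$\Delta_\infty(n)\asymp\frac{n^{-1/s}}{(1-c)^2}.$$

c) If $L=1$, then for every norm

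$$\Delta_\infty(n)\ge\frac{n^{-1/s}}{C(1-c)^{2+m/s}}.$$

The constants do not depend on $c$ or $L$. The lower bounds need only deterministic problems with two controls.

*Proof of the upper bounds:* Suppose that $q$ has radius at most $H_0$, and that $\|x-x'\|\le LH_t$ implies $\|q(x)-q(x')\|\le H_{t+1}$ for all $t\ge0$. Let $D_t$ be the supremum of $|\hat Q(x,u)-\hat Q(x',u)|$ over all $u$ and all $x,x'$ with $\|x-x'\|\le H_t$.

The $D_t$ are bounded, and (22) gives $D_t\le H_t+cD_{t+1}$. Thus the stationary form of (18) holds with $b=\sum_{t\ge0}c^tH_t$, and the loss is at most $2b/(1-c)$.

For a), take a grid of radius at most $3h$ and $H_t=6h(1+L+\cdots+L^t)$. This recovers the order obtained in [6]. For b), take the uniform grid of mesh $3h$ and $H_t=3h$.

*Proof of the lower bounds:* Put $\eta=\kappa h/8$. In cases a), b), and c), respectively, define for $t\ge1$

$$r_t=\tfrac\eta2(1+L+\cdots+L^{t-1}),\qquad r_t=\eta,\qquad r_t=\eta(t/2)^\gamma.$$

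Choose $T$, independently of $n$, so that

$$V=\sum_{t=1}^Tc^tr_t$$

is at least half the infinite sum. In each case $V/(1-c)$ has the asserted order. It is therefore enough to find, for every grid, a problem with loss at least a constant times $V/(1-c)$.

*Step 1: Coarse grids.* Let $q$ have radius $d$, and let $D=\|x-q(x)\|>0$. Let controls $0$ and $1$ lead from every state to $q(x)$ and $x$, respectively. Let the reward be $-\frac12\|\cdot-q(x)\|+ucD/4$.

Both laws always choose control $1$. From $q(x)$ they lose at least $cD/[4(1-c)]\ge D/4$. We may therefore assume $d\le V/(1-c)$. Then $d$ tends to zero as $n\to\infty$, uniformly over the remaining grids.

*Step 2: Replacing time by position.* Put $\theta=\min\{L,1\}/20$ and $\rho=\theta^{2T+2}$. Take $n$ so large that

$$d<\rho,\qquad\max_{t\le T}r_t\le(1-c)\rho. \tag{23}$$

Fix a unit vector $v$, and let $\zeta$ be uniform on $B(0,1/2)$. For each $j$, the expected number of grid points in $B(\zeta+\theta^jv,2\rho)$ is at most $n(4\rho)^s$. With probability at least $1/2$, the number is therefore at most $\nu=n(8\rho)^s$.

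We may thus fix $\zeta$ so that this bound holds for $T$ indices $j_1<\cdots<j_T$ in $\{2,\ldots,2T+1\}$. Put $j_0=1$, $\theta_t=\theta^{j_t}$, and $B_t=B(\zeta+\theta_tv,\rho)$. For $t\ge1$, the map $q$ has at most $\nu$ values on $B_t$, and $\kappa\rho\nu^{-1/s}=\eta$.

We choose points $x_t^\pm\in B_t$ and put $a_t^\pm=q(x_t^\pm)$. These points form *level $t$*.

For level $0$, repeat in $B_0$ the connectedness argument of Section III. It gives a point that is a limit of nongrid points from each of two cells. Label the cells so that this point differs from $a_0^-$. We can then choose nongrid points $x_0^\pm$ in the two cells with

$$\|x_0^+-x_0^-\|\le L\|a_0^--x_0^-\|. \tag{24}$$

For level $1$, Proposition 1 gives points with $\|a_1^+-a_1^-\|\ge\eta\ge r_1$ and with $\|x_1^+-x_1^-\|$ at most $L$ times the least distance among the four points of level $0$.

For $1\le t<T$, apply Proposition 1 on $B_{t+1}$ with $r=Lr_t$. As $n\to\infty$, $\epsilon$ tends to zero while $r_t/\eta$ stays fixed. Use (7) in case a), the bound $\omega\ge\eta$ in case b), and (14) in case c). For large $n$ we obtain

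$$\|x_{t+1}^+-x_{t+1}^-\|\le Lr_t,\qquad\|a_{t+1}^+-a_{t+1}^-\|\ge r_{t+1}. \tag{25}$$

*Step 3: The dynamics.* Under control $0$ prescribe

$$a_t^\pm\mapsto x_{t+1}^\pm\quad(0\le t<T),\qquad x_0^+\mapsto x_1^-,\qquad a_T^\pm\mapsto x_T^-.$$

The images lie on the polygonal path through $x_1^+,x_1^-,\ldots,x_T^+,x_T^-$. We check that their arc length coordinates depend on the arguments with Lipschitz constant $L$. Within one level, this follows from the choices in Step 2.

Every point of level $t$ lies at distance between $0.9\theta_t$ and $1.1\theta_t$ from $\zeta$. Its distance from any later level is therefore at least $\theta_t/2\ge\rho$. For $t<T$, the images of level $t$ and of all later levels lie on the part of the path that begins at $x_{t+1}^+$. This part has length at most

$$4.4\sum_{i>t}\theta_i\le5\theta\theta_t\le L\theta_t/4.$$

The Lipschitz condition follows. Extend the arc length coordinate by [7], truncate it, and compose it with the path. This defines $f(\cdot,0):S\to S$ with Lipschitz constant $L$.

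For the piecewise-constant law, prescribe $f(a_0^-,1)=x_0^+$ and $f(x_0^-,1)=x_0^-$. By (24), this extends to an $L$-Lipschitz map into a segment. For the look-ahead law, put $f(\cdot,1)\equiv x_0^+$.

*Step 4: The rewards.* Let $X_0$ be the set of points of level $0$, put $\pi=cV/2$, and define

$$g(x,0)=\max_{1\le t\le T}(r_t-\|x-a_t^+\|)_+,\qquad g(x,1)=-\pi-\min\{\rho,\operatorname{dist}(x,X_0)\}.$$

These functions satisfy Assumption A.2. The first is nonnegative and vanishes on $X_0$ and at every $a_t^-$. By (23), $0\le\hat J\le\rho$. Using control $0$ throughout shows that $J\ge0$ and $\hat J(x_0^+)\ge V$.

For $t\ge1$ we have $\hat Q(a_t^-,1)\le-\pi-\rho+c\rho<0$. Hence $\hat J(x_t^-)=c\hat J(x_{t+1}^-)$ for $1\le t<T$, and $\hat J(x_T^-)=c\hat J(x_T^-)$. All these values are therefore zero.

The piecewise-constant law at $x_0^-$ consults the point $x=a_0^-$. The look-ahead law at $x_0^+$ consults $x=x_0^+$. In the respective problems,

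$$\hat Q(x,0)=0,\qquad\hat Q(x,1)=-\pi+c\hat J(x_0^+)\ge\pi.$$

So the law chooses control $1$, the state does not move, and $\pi$ is paid at every stage. Since $J\ge0$, the loss is at least $\pi/(1-c)\ge V/[4(1-c)]$. Q.E.D.

The grids that attain (15) for $0<m<s$ change with the stage, and we have not determined the exact order for a single stationary grid in that case. Parts b) and c) nevertheless decide when the gap closes. For $L=1$ and $P=0$, the quantity

$$(1-c)^2\limsup_{n\to\infty}n^{1/s}\Delta_\infty(n)$$

stays bounded as $c\to1$ if and only if the unit ball is a parallelotope.
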